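# THE BOOTSTRAP FOR RANDOM COEFFICIENTS MODELS WITH MANY ZERO VARIANCES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unpenalized maximum likelihood estimation of discrete response models with $p$ independent normal random coefficients, all but a bounded number of which have zero variance. The number $p$ may grow as any power of the sample size $n$. The covariates are bounded, there are at most $n^{1/6}$ mean coefficients, and the non-zero variances are large compared with $(\log n/n)^{1/2}$. We impose a non-degeneracy condition and an identification condition that a random coefficients logit model can satisfy but a probit model cannot. The estimator then behaves like a LASSO that selects its own penalty parameter. Estimates of mean coefficients are asymptotically normal, with a bias that can be of order $(\log p)^{1/2}$ standard errors. The ordinary parametric bootstrap, which can be inconsistent when one parameter is on the boundary, is consistent here. When the bias is of that order, one-sided and symmetrical parametric bootstrap intervals have coverage errors of exact order $(\log p)^{-1/2}$, and intervals obtained by resampling the data have coverage probabilities that converge to zero.

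## 1. INTRODUCTION

The subject of this paper is the maximum likelihood estimator

(1.1) $\quad \hat\theta=(\hat\beta,\hat v)=\arg\min_{\theta\in\Theta}Q_n(\theta),\qquad Q_n(\theta)=-n^{-1}\sum_{i=1}^n\log f\Big(Y_i,\;W_i'\beta,\;\sum_{j=1}^p v_jX_{ij}^2\Big).$

Here $\beta$ is a vector of $d$ mean coefficients, and $v_j\ge0$ is the variance of the coefficient of $X_j$. The vectors $W$ and $X$ may have components in common or be identical. The leading example is the binary logit model with independent normal coefficients, for which

(1.2) $\quad f(1,a,V)=G(a,V)=E\Lambda(a+V^{1/2}\varepsilon).$

In (1.2), $\Lambda$ is the logistic distribution function and $\varepsilon\sim N(0,1)$.

Horowitz and Rafi (2023) motivate their treatment of sparse nonlinear models with random coefficients logit and probit models in which some variances are zero. They remove the zero parameters by SCAD penalization and thresholding, and they obtain bootstrap refinements for the refitted model. A zero variance differs from other zero parameters, however, because it lies on the boundary of the parameter set. We ask what happens if there are many zero variances and the penalty is left out.

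Existing theory suggests that inference should break down. One parameter on the boundary can make the limiting distribution non-normal and make both the parametric and the nonparametric bootstrap inconsistent (Andrews 1999, 2000). We find that many such parameters behave better than one. Under the conditions summarized in the abstract and stated in Appendix A, we prove the following.

1. The estimator converges at a rate that depends on $p$ only logarithmically, even if $p\gg n$. Only $O_p(\log p)$ estimated variances are positive.
2. Each estimated mean coefficient is asymptotically normal. Its bias is proportional to a non-stochastic number $t_n\asymp(\log p)^{1/2}$, which acts as a penalty parameter.
3. The parametric bootstrap reproduces both the bias and the variance, without tuning or modification. We obtain the leading term of its coverage error.
4. Resampling the data reproduces only the fraction $\sqrt2-1$ of the bias.

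We verify the conditions in logit models with independent uniform covariates. We also show that the first result fails in the probit model.

The closest earlier work is that of Slawski and Hein (2013) and Meinshausen (2013). They show that non-negativity constraints can regularize least squares in a high-dimensional linear model. Slawski and Hein relate this estimator to the non-negative LASSO, recover the support by thresholding, and derive the distribution of the number of positive coefficients in an equicorrelated design. The idea of self-regularization is theirs, as is the device of treating coordinates on and off the support separately. Our rate of convergence carries that idea to a non-convex likelihood. To our knowledge, results 2–4 have no counterpart in that literature, even for linear models.

For a fixed number of boundary parameters, Ketz (2018) replaces the constrained estimator with a quasi-unconstrained one. Cavaliere, Nielsen, Pedersen, and Rahbek (2022) and Guédon, Baey, and Kuhn (2023) repair the bootstrap by shrinking the parameter from which it samples. Chatterjee and Lahiri (2011) use a similar repair for the LASSO. Horowitz and Nesheim (2021) select random coefficients by penalized likelihood. Zhao and Candès (2022) show that both bootstraps fail in a logit model whose number of unconstrained coefficients is proportional to $n$. The fact that resampling adds a second copy of the sampling error, which underlies result 4, also drives the counterexample of Andrews (2000).

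Section 2 states the results. Section 3 applies them to logit and probit models, and Section 4 concludes. Appendix A contains the assumptions, and Appendix B contains the proofs.

## 2. THE METHOD

Section 2.1 introduces notation. Section 2.2 gives the properties of the estimator and the two bootstraps. Section 2.3 allows some variances to be small but positive.

### 2.1 *Notation*

Let $\theta_0=(\beta_0,v_0)$ be the true parameter, and let $U=(X_1^2,\dots,X_p^2)'$. The covariates are scaled so that $EU=\mathbf 1$, a vector of ones. Then

$$U'v=\mathbf 1'v+(U-\mathbf 1)'v .$$

The first term is the same for all individuals, so it acts as the variance of a random intercept. We give it a coordinate of its own, labelled $\omega$. Define

$$\iota(\beta,v)=(\beta,\mathbf 1'v,v),\qquad |\theta|_*=\|\iota\theta\|_2,\qquad g=(0_d,-1,\mathbf 1).$$

Note that $g'\iota\theta=0$. Let $J$ be the set of the $p$ variance coordinates, and let $A_0=\{j\in J:v_{0j}>0\}$. Let $\ell_a$ and $\ell_V$ be the derivatives of $\log f$ with respect to its second and third arguments. Define the score and information matrix by

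$$S=\big(\ell_aW,\ \ell_V,\ \ell_V(U-\mathbf 1)\big),\qquad H=E(SS')\ \text{ at }\theta_0 .$$

The direction of the bias is

(2.1) $\quad \rho=\arg\min\{\tfrac12\delta'H\delta+g'\delta:\ \delta_j\ge0\text{ for all }j\in J\setminus A_0\}.$

Let $N=\{j\in J\setminus A_0:\rho_j=0\}$. Let $B$ be the set of all other coordinates, which includes the mean coefficients, $\omega$, and $A_0$. Define

$$\gamma=\rho'H\rho,\qquad \mu=(H\rho+g)_N,\qquad R=H_{NN}-H_{NB}H_{BB}^{-1}H_{BN},\qquad \sigma_j^2=R_{jj},$$

and

$$\Psi(t)=\sum_{j\in N}\sigma_j^{-2}E(\sigma_j\varepsilon-t)_+ .$$

The function $\Psi$ decreases strictly from $\infty$ to $0$. Define $t_n$, $t_n^*$, and $\Delta_n$ by

(2.2) $\quad \Psi(t_n)=\gamma t_n,\qquad \Psi(t_n^*)=2\gamma t_n,\qquad \Delta_n=t_n-t_n^* .$

Inference concerns a component $\theta_{0k}$ with $k\in B$ and $k\ne\omega$. Every mean coefficient and every non-zero variance is of this kind. Set

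$$T_n=n^{1/2}(\hat\theta_k-\theta_{0k}),\qquad s_k^2=(H_{BB}^{-1})_{kk}.$$

Finally, $\Phi$, $\phi$, and $z_\alpha$ are the standard normal distribution function, density, and $\alpha$ quantile, and $\bar\Phi=1-\Phi$.

### 2.2 *Description and Properties of the Method*

The parametric bootstrap has three steps.

Step 1: Compute $\hat\theta$ from (1.1).

Step 2: Hold the covariates fixed, draw new responses from the model with parameter $\hat\theta$, and compute (1.1) again. Call the result $\hat\theta^*$.

Step 3: Use the quantiles $q^*_\alpha$ of $T_n^*=n^{1/2}(\hat\theta_k^*-\hat\theta_k)$, or the quantiles $c^*_\alpha$ of $|T_n^*|$, as critical values.

None of the quantities in (2.1) and (2.2) has to be computed. The first theorem shows that a penalty is not needed for estimation.

**Theorem 2.1**: Let assumptions 1–3 of Appendix A hold. There is a constant $C$ such that, with probability $1-O(n^{-3})$,

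$$\|\hat\beta-\beta_0\|_2+\|\hat v-v_0\|_1\le C(d\log n/n)^{1/2}.\ \blacksquare$$

Suppose that $\tau_n\gg(d\log n/n)^{1/2}$ and that every non-zero component of $\theta_0$ exceeds $2\tau_n$ in absolute value. Thresholding $\hat\theta$ at $\tau_n$ then selects the true model with probability $1-O(n^{-3})$. Whenever the oracle bootstrap has an $O(n^{-2})$ error, the refitting procedure of Horowitz and Rafi (2023) therefore has that error without its SCAD step.

The remaining results concern $\hat\theta$ itself.

**Theorem 2.2**: Let assumptions 1–4 hold. Then $s_k\asymp1$, $\rho_k=O(1)$, $t_n\asymp(\log p)^{1/2}$, and

$$\sup_z\Big|P(T_n\le z)-\Phi\Big(\frac{z-\rho_kt_n}{s_k}\Big)\Big|=O[(\log p)^{-9/16}].$$

The number of positive components of $\hat v$ is $O_p(\log p)$. ∎

If $|\rho_k|$ is bounded away from zero, any interval of the form $\hat\theta_k\pm O_p(n^{-1/2})$ has a coverage probability that converges to zero. The parametric bootstrap removes the bias.

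**Theorem 2.3**: Let assumptions 1–4 hold, and fix $\alpha\in(0,1)$. Then $\Delta_n\asymp(\log p)^{-1/2}$ and

$$\sup_z|P^*(T_n^*\le z)-P(T_n\le z)|=O_p[(\log p)^{-1/2}].$$

Moreover, with remainders that are $O[(\log p)^{-9/16}]$:

(i) $P(T_n\le q^*_\alpha)=\alpha-\phi(z_\alpha)\rho_k\Delta_n/s_k$.

(ii) $P(q^*_{\alpha/2}<T_n\le q^*_{1-\alpha/2})=1-\alpha$.

(iii) If $|\rho_k|$ is bounded away from zero, $P(|T_n|\le c^*_{1-\alpha})=1-\alpha-\phi(z_{1-\alpha})|\rho_k|\Delta_n/s_k$. ∎

When the bias diverges, the equal-tailed interval is thus more accurate than the symmetrical one. This reverses the ordering in the refinements of Horowitz and Rafi (2023).

Now let $\hat\theta^\dagger$ be the estimator (1.1) computed from a sample drawn with replacement from the data, and let $T_n^\dagger=n^{1/2}(\hat\theta^\dagger_k-\hat\theta_k)$.

**Theorem 2.4**: Let assumptions 1–4 hold. Under the joint distribution of the data and the resample,

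$$T_n^\dagger=(\sqrt2-1)\rho_kt_n+O_p(1).$$

If $|\rho_k|$ is bounded away from zero, the coverage probabilities of the equal-tailed, symmetrical, and percentile intervals based on $T_n^\dagger$ converge to zero. ∎

These results have a simple explanation. Many small spurious variances add up to a random intercept, and the data contain evidence against a random intercept. The fit therefore admits a variance only if its score exceeds a common threshold $t$. At that threshold, the scores supply a total of about $n^{-1/2}\Psi(t)$ of spurious variance, and the likelihood tolerates about $n^{-1/2}\gamma t$. The two amounts agree at $t_n$.

In the parametric bootstrap, the population already contains the spurious variance, and the fit adds as much again. Normal tails are so steep that doubling the total lowers the threshold by only $\Delta_n\to0$. Resampling instead doubles the variance of every score, which multiplies the threshold by $\sqrt2$.

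### 2.3 *Small Parameters*

Define $\eta=H_{NB}H_{BB}^{-1}e_k$, where $e_k$ is the $k$'th unit vector.

**Theorem 2.5**: Let $\theta_0$ satisfy assumptions 1–4. Suppose that the data are generated by the parameter that equals $\theta_0$ except that $v_N=n^{-1/2}h$, where $h\ge0$, $\|h\|_1=O(t_n)$, and $\|h\|_2\le t_n^{3/4}$. Then $\sup_z|P^*(T_n^*\le z)-P(T_n\le z)|\to^p0$ if and only if $\eta'h\to0$. ∎

The bootstrap is therefore not valid uniformly in every design. In the examples that follow, $\eta=0$ and all such small variances are harmless.

## 3. EXAMPLES

In this section, $X_1,\dots,X_p$ are independent and uniform on $[-\sqrt3,\sqrt3]$, and $W=(X_1,\dots,X_d)'$ with $d\le p$. Only the first $k_0\le d$ covariates may have non-zero means or variances. The number $k_0$ and the values of these parameters are fixed, and $\beta_0\neq0$.

**Proposition 3.1**: Let assumptions 1 and 2 hold in the logit model (1.2).

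(i) Assumption 3 holds.

(ii) Assumption 4 holds if the first $k_0$ variances are all positive, or if $k_0=1$ and $v_0=0$. In both cases, $\eta=0$, the $\sigma_j$ have a common value $\bar\sigma$, and

$$t_n\sim\bar\sigma(2\log p)^{1/2},\qquad \Delta_n\sim\bar\sigma(\log2)(2\log p)^{-1/2}.$$

(iii) If $k_0=1$, $v_0=0$, and $\beta_{01}>0$, then the components of $\rho$ that correspond to $\beta_1$ and $v_1$ are positive constants. ∎

In case (iii), the true model is an ordinary logit. By Theorem 2.2, $n^{1/2}\hat v_1\to^p\infty$. Allowing for many irrelevant random coefficients makes the one relevant coefficient appear to be random.

In the probit model, $f(1,a,V)=\Phi[a/(1+V)^{1/2}]$. A random intercept cannot be distinguished from a change in the scale of $\beta$, so assumption 3 fails. The conclusion of Theorem 2.1 fails as well.

**Proposition 3.2**: Let assumptions 1 and 2 hold in the probit model, with $d$ fixed. There is a $c>0$ such that

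$$P\big[n^{1/2}\|\hat\theta-\theta_0\|_1\ge c\min(p^{1/2},n^{1/5})\big]\to1.\ \blacksquare$$

For the logit model with fixed $d$, the same quantity is $O_p[(\log n)^{1/2}]$.

## 4. CONCLUSIONS

Under the conditions of this paper, the boundary of the parameter set acts as a penalty when there are many zero variances. The implied penalty parameter is nearly non-stochastic. This restores asymptotic normality and makes the parametric bootstrap consistent, whereas resampling the data can fail completely.

The parametric bootstrap does not provide refinements, and its error can decrease only logarithmically. Thresholding and refitting are preferable when the non-zero parameters are known to be large. Our results are asymptotic, and we have not investigated them numerically. They do not cover correlated random coefficients or a growing number of large variances.

## APPENDIX A

This appendix states the regularity conditions. Constants do not depend on $n$, but $\theta_0$ and the distribution of the covariates may.

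**Assumption 1**: (i) $(Y_i,W_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed. $Y$ takes values in a fixed finite set, and $P(Y=y\mid W,X)=f(y,W'\beta_0,U'v_0)$. (ii) For every $(a,V)\in\mathbb R\times[0,\infty)$, $f(\cdot,a,V)$ is a positive probability function, and $f$ is three times continuously differentiable in $(a,V)$. (iii) The components of $W$ and $X$ are uniformly bounded, and $EU=\mathbf 1$. (iv) $\Theta=\{\theta:v\ge0,\ \|\theta\|_1\le C_0\}$, and $\|\theta_0\|_1\le C_0-1$.

**Assumption 2**: $1\le d\le n^{1/6}$; $n^{b_1}\le p\le n^{b_2}$ for some $0<b_1\le b_2<\infty$; and $|A_0|$ is bounded.

**Assumption 3**: There are constants $c,C>0$ such that: (i) The eigenvalues of $E(WW')$ and $\mathrm{Cov}(U)$ are at most $C$. (ii) $EQ_n(\theta)-EQ_n(\theta_0)\ge c|\theta-\theta_0|_*^2$ for all $\theta\in\Theta$. (iii) The eigenvalues of $H$ are at least $c$.

**Assumption 4**: (i) $\min_{j\in A_0}v_{0j}\gg(\log n/n)^{1/2}$. (ii) For some $c>0$, $\max\{\rho_j,(H\rho+g)_j\}\ge c$ for all $j\in J\setminus A_0$.

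The $\ell_1$ bound in assumption 1(iv) is also made by Horowitz and Rafi (2023). With probability approaching one, it does not bind at $\hat\theta$. Assumption 2 does not require $\beta_0$ to be sparse, and we have not tried to optimize the exponent $1/6$. Assumption 3 allows dependent covariates. Its substantive requirement is that the variance of a random intercept be identified along with the other parameters. Assumption 4(ii) is strict complementarity in the non-stochastic problem (2.1). It does not require the irrelevant variances to be estimated as zero.

## APPENDIX B

Section B.1 proves Theorem 2.1. Section B.2 reduces the estimation problem to a quadratic program, and Section B.3 solves it. Section B.4 proves Theorems 2.2–2.5, and Section B.5 proves the propositions.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is sufficiently large. A probability is *negligible* if it is $O(n^{-q})$ for every $q$. The norm $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.

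### B.1 PROOF OF THEOREM 2.1

We treat the data and both bootstraps together. An *experiment* consists of fixed covariates, non-stochastic weights $M_i$, and a parameter $\theta\in\Theta$ from which independent responses are drawn. We require that

$$0\le M_i\le\log n,\qquad \sum_iM_i=n,\qquad m^2\equiv n^{-1}\sum_iM_i^2\le3,\qquad |\theta-\theta_0|_*\le K(d\log n/n)^{1/2},$$

where $K$ is a constant. In an experiment, $\hat\theta$ minimizes the criterion $Q_n^M$ obtained by giving observation $i$ the weight $M_i$ in (1.1). Constants may depend on $K$ but not otherwise on the experiment. Put $\bar M=\max_iM_i$ and $u_n=\bar M(\log n/n)^{1/2}$.

Let $\Xi_i$ be the matrix with columns $(W_i,0,0_p)$ and $(0_d,1,U_i-\mathbf 1)$. The two indices of observation $i$ at a parameter $\vartheta$ are $\Xi_i'\iota\vartheta$, and they lie in a fixed compact set. The score is $S_i(\vartheta)=\Xi_i(\ell_a,\ell_V)'$. Let $H_i(\vartheta)$ be its conditional covariance matrix when $\vartheta$ is true. The entries of $H_i$ are bounded and Lipschitz continuous in the $\ell_1$ norm. By assumption 3(i), the eigenvalues of $E(\Xi_i\Xi_i')$ and $H$ are bounded.

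Variances outside $A_0$ can only increase from their true values. Hence, for $\vartheta=(\beta,v)\in\Theta$,

(B.1) $\quad \|v-v_0\|_1\le|\mathbf 1'(v-v_0)|+2\|(v-v_0)_{A_0}\|_1\le C|\vartheta-\theta_0|_*,\qquad \|\iota(\vartheta-\theta_0)\|_1\le Cd^{1/2}|\vartheta-\theta_0|_* .$

We need one deviation inequality. Let $\varphi_i(\vartheta)$ be a function of the $i$'th of $n$ independent observations that depends on $\vartheta$ through the two indices, with a bounded Lipschitz constant. With probability $1-O(n^{-3})$, for all $\vartheta\in\Theta$,

(B.2) $\quad \Big|n^{-1}\sum_iM_i\big\{\varphi_i(\vartheta)-\varphi_i(\theta_0)-E[\varphi_i(\vartheta)-\varphi_i(\theta_0)]\big\}\Big|\le Cu_n(\|\vartheta-\theta_0\|_1+n^{-1}).$

To prove this, take the supremum of the left side over $\|\vartheta-\theta_0\|_1\le\lambda$. Symmetrization, the vector contraction inequality (Maurer 2016), and Hoeffding's maximal inequality bound its mean by $C\lambda u_n$. One observation changes it by at most $C\lambda\bar M/n$. McDiarmid's inequality and a union bound over dyadic $\lambda\in[n^{-1},4C_0]$ give (B.2).

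Let $\bar Q_\theta$ be the expectation of $Q_n^M$ given the covariates when $\theta$ is true. Call the covariates *regular* if, for all $\vartheta\in\Theta$,

(B.3) $\quad \bar Q_{\theta_0}(\vartheta)-\bar Q_{\theta_0}(\theta_0)\ge c|\vartheta-\theta_0|_*^2-Cu_n(\|\vartheta-\theta_0\|_1+n^{-1}),$

and, for $l=1,2$,

(B.4) $\quad \Big\|n^{-1}\sum_iM_i^l[H_i(\theta_0)-H]\Big\|_{\max}+\Big\|n^{-1}\sum_iM_i[\Xi_i\Xi_i'-E(\Xi_i\Xi_i')]\Big\|_{\max}\le C\bar Mu_n .$

For given weights, the covariates are regular with probability $1-O(n^{-3})$. This follows from assumption 3(ii), (B.2), and Hoeffding's inequality. From now on, experiments have regular covariates.

**Lemma B.1**: In an experiment, $|\hat\theta-\theta_0|_*\le Cd^{1/2}u_n$ with probability $1-O(n^{-3})$.

*Proof*: By (B.1), (B.4), and $d\bar Mu_n\to0$,

$$n^{-1}\sum_iM_i\|\Xi_i'\iota(\vartheta-\theta_0)\|_2^2\le C|\vartheta-\theta_0|_*^2\quad\text{on }\Theta.$$

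The functions $f$ and $\log f$ are Lipschitz in the indices. The Cauchy–Schwarz inequality therefore gives

$$\big|(\bar Q_\theta-\bar Q_{\theta_0})(\vartheta)-(\bar Q_\theta-\bar Q_{\theta_0})(\theta_0)\big|\le C|\theta-\theta_0|_*|\vartheta-\theta_0|_* .$$

Combine this with $Q_n^M(\hat\theta)\le Q_n^M(\theta_0)$, (B.1), (B.3), and (B.2) applied to the responses. With $D=|\hat\theta-\theta_0|_*$, the result is

$$cD^2\le Cu_n(d^{1/2}D+n^{-1})+C|\theta-\theta_0|_*D .$$

The lemma follows. Q.E.D.

*Proof of Theorem 2.1*: Apply Lemma B.1 with $M_i=1$ and $\theta=\theta_0$, and use (B.1). Q.E.D.

### B.2 REDUCTION TO A QUADRATIC PROGRAM

In an experiment with parameter $\theta=(\beta,v)$, define

$$Z=(mn^{1/2})^{-1}\sum_iM_iS_i(\theta),\qquad \hat\delta=n^{1/2}\iota(\hat\theta-\theta)/m,\qquad h=n^{1/2}v/m .$$

Call a non-stochastic vector $a$ *short* if $\|a\|_1\le Cd^{1/2}$.

**Lemma B.2**: With probability $1-O(n^{-3})$, $\hat\delta$ is the unique solution of

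(B.5) $\quad \min_\delta\ \tfrac12\delta'H\delta-\zeta'\delta\quad\text{subject to }g'\delta=0\text{ and }\delta_j\ge-h_j\ (j\in J),$

where $\zeta=Z+r$ and $|a'r|\le n^{-1/13}$ for every short $a$.

*Proof*: Define $r$ by

$$\hat S\equiv(mn^{1/2})^{-1}\sum_iM_iS_i(\hat\theta)=Z+r-H\hat\delta.$$

Expand $\hat S$ about $\theta$. By the information equality, the matrix in the linear term has mean $-n^{-1}\sum_iM_iH_i(\theta)$. By Hoeffding's inequality, its entries are within $Cu_n$ of their means with probability $1-O(n^{-3})$. Together with (B.4), this gives

(B.6) $\quad \|r\|_\infty\le C\big[\|\hat\delta\|_1(\bar Mu_n+\|\theta-\theta_0\|_1)+n^{-1/2}\|\hat\delta\|_1^2\big].$

Lemma B.1 and (B.1) give $\|\hat\delta\|_1\le Cd(\log n)^{3/2}$. Hence $\|r\|_\infty\le Cn^{-1/6}(\log n)^4$, which implies the bound on $a'r$.

The $\ell_1$ constraint is slack at $\hat\theta$. The first-order conditions are therefore $\hat S_\beta=0$ and $\hat S_\omega+\hat S_j\le0$ for $j\in J$, with equality if $\hat v_j>0$. Put $t=-\hat S_\omega$. Then the vector $H\hat\delta-\zeta+tg$ vanishes off $J$, is non-negative on $J$, and vanishes wherever $\hat\delta_j>-h_j$. These are the Karush–Kuhn–Tucker (KKT) conditions of the strictly convex problem (B.5). Q.E.D.

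**Lemma B.3**: Let $a_1$ and $a_2$ be short. Then $(a_1'Z,a_2'Z)$ can be coupled with a centered normal pair whose covariances are $a_j'Ha_l$ so that the two pairs differ by more than $n^{-1/13}$ with negligible probability.

*Proof*: We use Theorem 1.1 of Zaitsev (1987) together with Strassen's coupling theorem. Consider a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $\varsigma$. For any $\lambda>0$, the sum can be coupled with a normal vector of the same covariance so that the two differ by more than $\lambda$ with probability at most $C\exp(-c\lambda/\varsigma)$.

Here $\varsigma\le Cn^{-5/12}\log n$, and we take $\lambda=n^{-1/4}$. By (B.4), the covariances differ from $a_j'Ha_l$ by $O[n^{-1/6}(\log n)^3]$. Now use $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$ to change the covariance of the normal vector. Q.E.D.

### B.3 SOLUTION OF THE QUADRATIC PROGRAM

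Assumptions 1–4 hold in this section and the next.

The KKT conditions of (2.1) give $\rho_B=-H_{BB}^{-1}g_B$ and

$$\gamma=-g'\rho\le(1+|A_0|)^{1/2}\|\rho\|_2.$$

They also give $(H\rho)_\omega=1$. Therefore, $\|\rho\|_2\asymp1$, $\gamma\asymp1$, and $\|\mu-\mathbf 1\|_2\le C$. By assumption 4(ii), $|B\cap J|\le C$ and $\mu_0\equiv\min(1,\min_j\mu_j)\ge c$. The eigenvalues of $R$ lie in $[c,C]$, $s_k\asymp1$, and $\|\eta\|_2\le C$.

Because $|N|\asymp p$, normal tail bounds give $t_n\asymp(\log p)^{1/2}\asymp(\log n)^{1/2}$. They also give, for $t\in[t_n/2,2t_n]$,

(B.7) $\quad -\Psi'(t)\asymp\sum_{j\in N}\bar\Phi(t/\sigma_j)\asymp t_n\Psi(t).$

In particular, $\Delta_n\asymp1/t_n$.

Let $\mathcal T(K)$ be the set of $\theta=(\beta,v)\in\Theta$ such that $|\theta-\theta_0|_*\le K(d\log n/n)^{1/2}$ and

$$n^{1/2}\|v_N\|_1\le Kt_n,\qquad n^{1/2}\|v_N\|_2\le t_n^{3/4},\qquad n^{1/2}|v_j-v_{0j}|\le Kt_n\quad(j\in A_0).$$

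Consider an experiment with $\theta\in\mathcal T(K)$, and put

$$\bar t=\Psi^{-1}(\gamma t_n+\mu'h_N).$$

By (B.7), $0\le t_n-\bar t\le C/t_n$. Define

$$\tilde Z=Z_N-H_{NB}H_{BB}^{-1}Z_B,\qquad \xi_j(t)=\sigma_j^{-2}(\tilde Z_j-t)_+ ,$$

and define $\tilde\zeta$ from $\zeta$ in the same way. Each $\tilde Z_j$ has the form $a_j'Z$ with $a_j$ short and $a_j'Ha_l=R_{jl}$. The vector $\rho$ and the rows of $H_{BB}^{-1}$ are also short.

Let $\nu=n^{-\kappa}$, where $\kappa\in(0,1/13)$ is a constant chosen below. Call distinct $j,l\in N$ *linked* if $|R_{jl}|>\nu$. Each $j$ is linked to at most $C\nu^{-2}$ indices. Define

$$\mathcal E=\{j\in N:|\mu_j-1|+|\eta_j|+|(Rh_N)_j|>\nu\},\qquad \mathcal C=\{j\in N:\tilde Z_j>t_n-t_n^{7/8}\}.$$

The set $\mathcal E$ is non-stochastic, and $|\mathcal E|\le C\nu^{-2}t_n^{3/2}$.

**Lemma B.4**: If $\kappa$ is small enough, the following hold with probability $1-O(t_n^{-3/2})$.

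(a) $\max_{j\in N}\tilde Z_j\le Ct_n$ and $\max_{j\in\mathcal E}\tilde Z_j\le\mu_0t_n/2$.

(b) $|\mathcal C|\le\nu^{-1/2}$, and $\mathcal C$ contains no linked pair.

(c) $|\sum_j\xi_j(t)/\Psi(t)-1|\le t_n^{-1/4}$ at $t=\bar t\pm\frac12t_n^{-9/8}$, and $\sum_j\xi_j(\bar t-1/t_n)^2\le t_n^{3/2}$.

(d) $|\rho'Z|\le t_n^{1/2}$, and $|(H_{BB}^{-1}Z_B)_j|\le t_n^{1/2}$ for all $j\in B\cap J$.

*Proof*: We use Lemma B.3 throughout. Because $|\tilde Z_j|\le n$, failure of a coupling has a negligible effect on moments.

We have $P(\tilde Z_j>\mu_0t_n/2)\le n^{-c_1}$ for a constant $c_1$ that does not depend on $\kappa$. Union bounds give (a), provided that $\kappa<c_1/3$. They also give (d).

Put $y=t_n-t_n^{7/8}-1$. By (B.7),

$$\sum_j\bar\Phi(y/\sigma_j)\le Ct_n^2\exp(Ct_n^{15/8})=n^{o(1)}.$$

Hence $E|\mathcal C|\le n^{o(1)}$.

The correlations implied by $R$ are bounded away from one. Suppose that $\sigma_j\ge\sigma_l$ and that normal variables with these standard deviations both exceed $y$. Then the sum of their standardized values exceeds $2y/\sigma_j$. That sum has variance at most $4(1-c)$. Consequently,

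$$P(j,l\in\mathcal C)\le n^{-c_2}\bar\Phi(y/\sigma_j),$$

where $c_2$ does not depend on $\kappa$. Taking $\kappa<c_2/3$ gives

(B.8) $\quad \sum_{j,l\text{ linked}}P(j,l\in\mathcal C)\le n^{2\kappa-c_2+o(1)}\le n^{-c}.$

Markov's inequality now gives (b).

For (c), fix $t$ with $|t-t_n|\le C/t_n$. Then $\Psi(t)\asymp t_n$. A shift of $t$ by $\lambda=o(1/t_n)$ changes $E(\sigma_j\varepsilon-t)_+$ by a factor $1+O(\lambda t_n)$. Therefore,

$$E\sum_j\xi_j(t)=\Psi(t)[1+O(n^{-c})],\qquad E\sum_j\xi_j(t)^2\le C\Psi(t)/t_n\le C .$$

If $j$ and $l$ are not linked, the square root inequality in the proof of Lemma B.3 couples $(\tilde Z_j,\tilde Z_l)$ with an *independent* normal pair to within $\nu^{1/3}$, except with negligible probability. Thus,

$$E(\xi_j\xi_l)\le E\xi_j\,E\xi_l\,[1+O(t_n\nu^{1/3})].$$

If they are linked, $E(\xi_j\xi_l)\le Ct_n^2P(j,l\in\mathcal C)$ up to a negligible term, and (B.8) applies. It follows that $\mathrm{Var}\sum_j\xi_j(t)\le C$. The inequalities of Chebyshev and Markov give (c). Q.E.D.

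**Lemma B.5**: In an experiment with $\theta\in\mathcal T(K)$, with probability $1-O(t_n^{-3/2})$,

(B.9) $\quad \hat\delta_k=(H_{BB}^{-1}Z_B)_k+\rho_k\bar t+\eta'h_N+O(t_n^{-9/8}).$

On the same event, $x=n^{1/2}\hat v_N/m$ satisfies

(B.10) $\quad \mu'x=\mu'h_N+\gamma t_n+O(t_n^{1/2}),\qquad |\eta'x|\le C\nu t_n,\qquad x_j\le\xi_j(\bar t-1/t_n).$

If all weights equal one, then also $\hat\theta\in\mathcal T(K')$ for a constant $K'$.

*Proof*: Work on the events of Lemmas B.1, B.2, and B.4. We construct a KKT point of (B.5).

*Step 1: A family of candidates.* For real $t$, let $x(t)$ minimize

$$\tfrac12x'Rx-(\tilde\zeta+Rh_N-t\mu)'x\quad\text{over }x\ge0.$$

This is a non-negative LASSO problem, and $x(t)$ is continuous in $t$. Put

(B.11) $\quad \delta_N(t)=x(t)-h_N,\qquad \delta_B(t)=H_{BB}^{-1}\zeta_B+t\rho_B-H_{BB}^{-1}H_{BN}\delta_N(t).$

Substitution shows that $H\delta(t)-\zeta+tg$ vanishes on $B$. On $N$, it equals $Rx(t)-\tilde\zeta-Rh_N+t\mu$, which is non-negative and vanishes wherever $x_j(t)>0$. Moreover,

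$$F(t)\equiv g'\delta(t)=\mu'x(t)-\mu'h_N-\gamma t-\rho'\zeta .$$

Thus, $\delta(t)=\hat\delta$ if $F(t)=0$ and $\delta_j(t)\ge-h_j$ for all $j\in B\cap J$.

*Step 2: The form of $x(t)$.* Let $|t-\bar t|\le t_n^{-9/8}$. Let $x$ solve the problem of Step 1 with the coordinates outside $\mathcal C$ set to zero. For $j\in\mathcal C$,

$$x_j=\sigma_j^{-2}\Big[\tilde\zeta_j+(Rh_N)_j-t\mu_j-\sum_{l\in\mathcal C,\,l\ne j}R_{jl}x_l\Big]_+ .$$

By (a), $\mathcal C$ and $\mathcal E$ are disjoint. By (a) and (b), $\|x\|_\infty\le Ct_n+C\nu^{1/2}\|x\|_\infty$, so $\|x\|_\infty\le Ct_n$. The expression in brackets therefore differs from $\tilde Z_j-t$ by at most $\nu^{1/3}$. Hence

(B.12) $\quad \xi_j(t+\nu^{1/3})\le x_j\le\xi_j(t-\nu^{1/3}).$

This also holds for $j\notin\mathcal C$, where all three terms vanish. By (c), $\|x\|_2\le t_n^{3/4}$.

It remains to check the coordinates that were set to zero. The quantity $\tilde\zeta_j+(Rh_N)_j-t\mu_j-(Rx)_j$ is at most $-t_n^{7/8}+Ct_n^{3/4}$ if $j\notin\mathcal C\cup\mathcal E$. It is at most $-\mu_0t_n/2+Ct_n^{3/4}$ if $j\in\mathcal E$. Both bounds are negative, so $x=x(t)$.

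*Step 3: The threshold.* For $t$ in the same range, (d) gives

$$\mu'h_N+\gamma t+\rho'\zeta=\Psi(\bar t)+O(t_n^{1/2}).$$

At $t=\bar t+t_n^{-9/8}$, (B.12), (c), and (B.7) give

$$\mu'x(t)\le(1+\nu)(1+t_n^{-1/4})(1-ct_n^{-1/8})\Psi(\bar t).$$

Because $\Psi(\bar t)\asymp t_n$, $F$ is negative at this point. The corresponding lower bound shows that $F$ is positive at $\bar t-t_n^{-9/8}$. Hence $F(\hat t)=0$ for some $\hat t$ with $|\hat t-\bar t|\le t_n^{-9/8}$.

*Step 4: The remaining constraints.* For $j\in B\cap J$, (B.11) and (d) give $\delta_j(\hat t)=\rho_j\hat t+O(t_n^{3/4})$. If $j\notin A_0$, this is positive by assumption 4(ii). If $j\in A_0$, it is $O(t_n)$, whereas $h_j\gg t_n$ by assumption 4(i). Therefore, $\delta(\hat t)=\hat\delta$.

The equation $F(\hat t)=0$ gives the first part of (B.10) and implies that $\|x\|_1\le Ct_n$. The second part holds because $x$ vanishes on $\mathcal E$. The third follows from (B.12). Equation (B.9) is the $k$'th coordinate of (B.11). Finally, Lemma B.1, the bounds on $\|x\|_1$ and $\|x\|_2$, and Step 4 show that $\hat\theta\in\mathcal T(K')$ when the weights equal one. Q.E.D.

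### B.4 PROOFS OF THEOREMS 2.2–2.5

By Lemma B.3 and (B.9), in every experiment with $\theta\in\mathcal T(K)$,

(B.13) $\quad \sup_z\Big|P(\hat\delta_k\le z)-\Phi\Big(\dfrac{z-\rho_k\bar t-\eta'h_N}{s_k}\Big)\Big|\le Ct_n^{-9/8}.$

Note that $t_n^{-9/8}\asymp(\log p)^{-9/16}$.

*Proof of Theorem 2.2*: Take unit weights and $\theta=\theta_0$, so that $h_N=0$ and $\bar t=t_n$. Average (B.13) over the covariates. By (B.10), the number of positive variances is at most $|B\cap J|+\#\{j:\tilde Z_j>t_n-1/t_n\}$ with probability approaching one. By Lemma B.3 and (B.7), this bound has mean $O(t_n^2)$. Q.E.D.

*Proof of Theorem 2.3*: With probability $1-O(t_n^{-3/2})$, the covariates are regular, $\hat\theta\in\mathcal T(K')$, and (B.10) holds. On this event, the parametric bootstrap is an experiment with unit weights, parameter $\hat\theta$, and $h_N=x$. By (B.10) and (B.7), its value of $\bar t$ is

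$$\Psi^{-1}[2\gamma t_n+O(t_n^{1/2})]=t_n^*+O(t_n^{-3/2}).$$

In addition, $\eta'h_N=O(\nu t_n)$. Therefore, (B.13) gives

$$\sup_z\Big|P^*(T_n^*\le z)-\Phi\Big(\frac{z-\rho_kt_n^*}{s_k}\Big)\Big|\le Ct_n^{-9/8}.$$

Consistency at the stated rate follows from Theorem 2.2 and $\Delta_n\asymp1/t_n$.

On the same event, $q_\alpha^*=\rho_kt_n^*+s_kz_\alpha+O(t_n^{-9/8})$, with a non-stochastic bound on the remainder. By Theorem 2.2,

$$P(T_n\le q_\alpha^*)=\Phi(z_\alpha-\rho_k\Delta_n/s_k)+O(t_n^{-9/8}).$$

A Taylor expansion gives (i). Part (ii) follows because $\phi(z_{\alpha/2})=\phi(z_{1-\alpha/2})$.

If $|\rho_k|\ge c$, both approximating normal distributions put mass $O(n^{-c})$ on the side of zero opposite to their means. Hence $c^*_{1-\alpha}=|\rho_k|t_n^*+s_kz_{1-\alpha}+O(t_n^{-9/8})$, and (iii) follows in the same way as (i). Q.E.D.

*Proof of Theorem 2.4*: Let $M_i$ be the number of times that observation $i$ is drawn. These weights are independent of the data. They satisfy $\bar M\le\log n$ with probability approaching one, and $m^2=2+O_p(n^{-1/2})$.

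Condition on the weights, but not on the responses, and apply (B.13) with $\theta=\theta_0$. This gives

$$n^{1/2}(\hat\theta_k^\dagger-\theta_{0k})=m[\rho_kt_n+O_p(1)]=\sqrt2\rho_kt_n+O_p(1).$$

Subtracting $T_n=\rho_kt_n+O_p(1)$ proves the expansion.

By Markov's inequality, each fixed quantile of $T_n^\dagger$ given the data is $(\sqrt2-1)\rho_kt_n+O_p(1)$. Each fixed quantile of $|T_n^\dagger|$ is $(\sqrt2-1)|\rho_k|t_n+O_p(1)$. The three intervals cover $\theta_{0k}$ only if, respectively, $T_n$ lies between two quantiles of $T_n^\dagger$, $|T_n|$ is at most a quantile of $|T_n^\dagger|$, or $-T_n$ lies between two quantiles of $T_n^\dagger$. Each event has probability approaching zero when $|\rho_k|t_n\to\infty$. Q.E.D.

*Proof of Theorem 2.5*: The parameter that generates the data belongs to $\mathcal T(K)$ for some $K$. By Lemma B.5, $\hat\theta\in\mathcal T(K')$ with probability approaching one. In both experiments, $\bar t=t_n+O(1/t_n)$. The last term in the mean in (B.13) is $\eta'h$ for the data and $o(1)$ for the bootstrap, by (B.10). The two normal approximations merge if and only if $\eta'h\to0$. Q.E.D.

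### B.5 PROOFS OF PROPOSITIONS 3.1 AND 3.2

In the logit model, $G_a=E\Lambda'(a+V^{1/2}\varepsilon)>0$ and $G_V=\frac12E\Lambda''(a+V^{1/2}\varepsilon)$. The function $\Lambda''$ is odd and is negative on $(0,\infty)$. Hence $G_V\ne0$ if $a\ne0$.

**Lemma B.6**: Let $\beta>0$ and $v\ge0$ be scalars.

(i) Suppose that $G(\beta_1x,\omega+v_1x^2)=G(\beta x,vx^2)$ for all small $x>0$, where $\omega,v_1\ge0$. Then $(\beta_1,\omega,v_1)=(\beta,0,v)$.

(ii) Suppose that $\dot\beta xG_a+(\dot\omega+\dot vx^2)G_V=0$ at $(\beta x,vx^2)$ for all small $x>0$. Then $\dot\beta=\dot\omega=\dot v=0$.

*Proof*: By analyticity, both identities extend to all $x>0$. Let $\Gamma\sim N(\beta,v)$. All moments of $\Gamma$ are positive.

We use the following fact. Let $\psi$ be real analytic with bounded derivatives of every order, and suppose that $E\psi(x\Gamma)=0$ for all $x>0$. Differentiating at $x=0$ gives $\psi^{(l)}(0)E\Gamma^l=0$ for all $l$, so $\psi=0$.

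*Part (i)*: The sign of $G-1/2$ shows that $\lambda=\beta_1/\beta$ is positive. Letting $x\to\infty$ gives $v_1=\lambda^2v$. Let $L$ be a logistic random variable independent of $\varepsilon$, and let $\Lambda_1$ be the distribution function of $(L+\omega^{1/2}\varepsilon)/\lambda$. The identity becomes $E(\Lambda_1-\Lambda)(x\Gamma)=0$, so $\Lambda_1=\Lambda$. The logistic characteristic function decays only exponentially. Hence $\omega=0$, and then $\lambda=1$.

*Part (ii)*: If $v=0$, the identity is $2\dot\beta x=(\dot\omega+\dot vx^2)\tanh(\beta x/2)$, which forces $\dot v=0$. If $v>0$, let $\varphi$ be the density of $\Gamma$. As $x\to\infty$,

$$xG_a\to\varphi(0),\qquad x^2G_V\to-\beta\varphi(0)/(2v).$$

In either case, $(\dot\beta,\dot v)=\lambda(\beta,2v)$ for some $\lambda$. By Stein's identity, the hypothesis becomes $E\psi(x\Gamma)=0$ with $\psi(u)=\lambda u\Lambda'(u)+\dot\omega\Lambda''(u)/2$. Thus, $2\lambda u=\dot\omega\tanh(u/2)$ for all $u$, and $\lambda=\dot\omega=0$. Q.E.D.

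*Proof of Proposition 3.1*: Write $X_0=(X_1,\dots,X_{k_0})'$. The *core model* has these covariates and a random intercept with variance $\omega\ge0$. Apply Lemma B.6 along each ray on which the true mean index is positive. This shows that the core model is identified at the true parameter and has a non-singular information matrix there.

*Part (i)*: Assumption 3(i) is immediate. By independence and symmetry, $H$ is block diagonal. One block is the information matrix of the core model, after a fixed linear change of coordinates. The remaining entries are diagonal and take two fixed positive values, one for means and one for variances. This proves assumption 3(iii).

Let $D_\theta=G(W'\beta,U'v)-G(W'\beta_0,U'v_0)$. By Pinsker's inequality, assumption 3(ii) follows from

$$\|D_\theta\|_{L^2}\ge c|\theta-\theta_0|_*.$$

The fourth moments of the changes in the two indices are at most $C|\theta-\theta_0|_*^4$, because the covariates are independent and bounded. A Taylor expansion and assumption 3(iii) give

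$$\|D_\theta\|_{L^2}\ge c|\theta-\theta_0|_*-C|\theta-\theta_0|_*^2.$$

Because $|\theta-\theta_0|_*$ is bounded on $\Theta$, it remains to show that $\|D_\theta\|_{L^2}\to0$ implies $|\theta-\theta_0|_*\to0$ along any sequence.

For $k_0<j\le d$, the symmetry of $X_j$ and $G_a\ge c$ give $|E(D_\theta X_j)|\ge c|\beta_j|$. By Bessel's inequality, $\sum_{j>k_0}\beta_j^2\to0$, and we may set these coefficients to zero.

Pass to a subsequence along which the first $k_0$ means and variances converge, as does $\omega=\sum_{j>k_0}v_j$. The limiting mean vector is not zero, since otherwise $G\to1/2$. Thus, $|G_V|\ge c$ on a set of values of $X_0$ that has probability at least $c$. On this set,

$$\mathrm{Var}(D_\theta\mid X_0)\ge c\sum_{j>k_0}v_j^2.$$

Hence $\sum_{j>k_0}v_j^2\to0$, and $\sum_{j>k_0}v_jU_j-\omega\to0$ in $L^2$. The limit is a parameter of the core model that gives the true response probabilities. By identification, it is the true parameter and $\omega\to0$. Therefore, $|\theta-\theta_0|_*\to0$.

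*Parts (ii) and (iii)*: Assumption 4(i) holds because the parameters are fixed. By block diagonality, $\rho_j=0$ and $\mu_j=1$ for the variances with $j>k_0$. This proves assumption 4(ii) when the first $k_0$ variances are positive.

Now let $k_0=1$ and $v_0=0$. By symmetry, we may take $\beta_{01}>0$. Define

$$w(x)=\tanh(\beta_{01}x/2)/(2x).$$

Let $\Pi$ be the probability distribution whose density relative to that of $X_1$ is proportional to $x^2\Lambda'(\beta_{01}x)$. Denote the coordinates of $\delta$ for $\beta_1$ and $v_1$ by $\delta_\beta$ and $\delta_v$, and put $\delta_0=\delta_\omega-\delta_v$. For a constant $c>0$, the core block of the objective in (2.1) is

$$cE_\Pi\big[\delta_\beta-\delta_0w(x)-\delta_vx^2w(x)\big]^2-\delta_0 .$$

At its unconstrained minimum, $(\delta_0,\delta_v)'$ is a positive multiple of $\Sigma^{-1}(1,0)'$, where $\Sigma$ is the covariance matrix of $(w,x^2w)$ under $\Pi$. The function $w$ is strictly decreasing in $|x|$, and $x^2w$ is strictly increasing. The off-diagonal entry of $\Sigma$ is therefore negative, so $\delta_0>0$ and $\delta_v>0$. The constraint in (2.1) does not bind, and

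$$\delta_\beta=E_\Pi(\delta_0w+\delta_vx^2w)>0.$$

This proves assumption 4(ii) and part (iii).

In both cases, $N$ consists of the variances with $j>k_0$. Therefore, $H_{NB}=0$, $\eta=0$, and $\sigma_j=\bar\sigma$. The expressions for $t_n$ and $\Delta_n$ follow from (2.2) and $-(\log\Psi)'(t)\sim t/\bar\sigma^2$. Q.E.D.

*Proof of Proposition 3.2*: Take unit weights and $\theta=\theta_0$. In the design of Section 3, assumption 3(i) holds and $H_{jj}\ge c$ for $j\in J$. The proofs of (B.4), (B.6), and Lemma B.3 use no other part of assumption 3.

Consider the event $\|\hat\theta-\theta_0\|_1\le n^{-3/10}$. Outside it, there is nothing to prove. On it, the $\ell_1$ constraint is slack, and (B.6) gives $\|r\|_\infty\le Cn^{-1/10}$ with probability approaching one.

In the probit model, $(1+V)\ell_V=-a\ell_a/2$. At $\hat\theta$, the first-order conditions for $\beta$ give $\sum_ia_i\ell_{a,i}=0$, where $a_i=W_i'\hat\beta$. Complementary slackness gives $\sum_iV_i\ell_{V,i}=0$, where $V_i=U_i'\hat v$. Hence $\hat S_\omega=0$. The threshold is exactly zero, and

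$$(H\hat\delta)_j\ge Z_j+r_j\quad\text{for all }j\in J.$$

For each $\lambda>0$, each row of $H$ has at most $C\lambda^{-2}$ entries that exceed $\lambda$ in absolute value. By Lemma B.3, the number of $j\in J$ with $Z_j>1$ therefore has mean at least $cp$ and variance $o(p^2)$. With probability approaching one on the event considered, $\|H\hat\delta\|_2^2\ge cp$. The proposition follows from

$$\|H\hat\delta\|_2\le C\|\hat\delta\|_1\le Cn^{1/2}\|\hat\theta-\theta_0\|_1.\quad\text{Q.E.D.}$$

## REFERENCES

Andrews, D.W.K. (1999). Estimation when a parameter is on a boundary. *Econometrica* 67, 1341–1383.

Andrews, D.W.K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68, 399–405.

Cavaliere, G., H.B. Nielsen, R.S. Pedersen, and A. Rahbek (2022). Bootstrap inference on the boundary of the parameter space, with application to conditional volatility models. *Journal of Econometrics* 227, 241–263.

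Chatterjee, A. and S.N. Lahiri (2011). Bootstrapping Lasso estimators. *Journal of the American Statistical Association* 106, 608–625.

Guédon, T., C. Baey, and E. Kuhn (2023). Bootstrap test procedure for variance components in nonlinear mixed effects models in the presence of nuisance parameters and a singular Fisher information matrix. arXiv:2306.10779.

Horowitz, J.L. and L. Nesheim (2021). Using penalized likelihood to select parameters in a random coefficients multinomial logit model. *Journal of Econometrics* 222, 44–55.

Horowitz, J.L. and A. Rafi (2023). Bootstrap based asymptotic refinements for high-dimensional nonlinear models. arXiv:2303.09680, version of February 2024.

Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. *Journal of Econometrics* 207, 285–306.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 3–17. Springer.

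Meinshausen, N. (2013). Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics* 7, 1607–1631.

Slawski, M. and M. Hein (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electronic Journal of Statistics* 7, 3004–3056.

Zaitsev, A.Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74, 535–566.

Zhao, Q. and E.J. Candès (2022). An adaptively resized parametric bootstrap for inference in high-dimensional generalized linear models. arXiv:2208.08944.
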